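\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,a4}
\newtheorem{defi}{Definition}[section]
\newtheorem{lem}[defi]{Lemma}
\newtheorem{thm}[defi]{Theorem}
\newtheorem{corol}[defi]{Corollary}
\newtheorem{conj}[defi]{Conjecture}
\newtheorem{examp}[defi]{Example}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\ve}{\varepsilon}
\newcommand{\vp}{\varphi}
\newcommand{\sse}{\subseteq}
\newcommand{\ol}{\overline}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\rk}{r}
\DeclareMathOperator{\Sol}{Sol}
\DeclareMathOperator{\Sp}{Sp}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{On arc-consistent SAT representations of XOR constraints:\\ the optimal exponent in the number of equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gwynne and Kullmann showed that systems of XOR-constraints in general have no arc-consistent CNF-representation of polynomial size, while a satisfiable system with $m$ equations and $n$ variables always has one of size $O(n\cdot 2^m)$. We prove that the base $2$ is optimal. For every $\ve>0$ and all large $m$ there is an explicit system with $m$ equations and at most $2^{\ve m}$ variables whose arc-consistent representations have at least $2^{(1-\ve)m}$ literal occurrences, whatever auxiliary variables they use. So no translation has size $c^m\cdot n^{O(1)}$ with $c<2$. The bound concerns the parameter $m$; it does not improve the known lower bounds in terms of $n$ alone.

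We then replace unit-clause propagation by its generalisation $\rk_k$, for fixed $k$. For the same systems, the least size of a representation in which $\rk_k$ detects all inconsistent partial assignments lies between $2^{(1-\ve)m/k}$ and $O(2^{m/k}+2^{\ve m})$. For $k$-resolution we obtain the lower bound $2^{(1-\ve)m/(2k)}$. The proof is an adversary argument, with Kolmogorov complexity as the counting tool.
\end{abstract}

\tableofcontents

\section{Introduction}

Let $S$ be a satisfiable system of $m$ linear equations in $n$ variables over $\ZZ_2$. To hand $S$ to a SAT solver one chooses a CNF-representation, a clause-set $F$ whose satisfying assignments project precisely onto the solutions of $S$. The usual quality requirement is arc-consistency (AC): after any partial assignment to the variables of $S$, unit-clause propagation must find all forced assignments, and in particular any inconsistency. Size is measured by the number $\ell(F)$ of literal occurrences.

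The main theorem of Gwynne and Kullmann \cite[Theorem 6.5]{GK} excludes AC-representations of polynomial size. On the positive side, they add up all $2^m$ subsets of the equations and translate each sum separately, which gives an AC-representation of size $O(n\cdot2^m)$ \cite[Theorem 9.2]{GK}. As the main question left by their lower bound they ask for sharp bounds, also for the higher levels of their hardness measures \cite[Subsection 11.1]{GK}. We show that in the parameter $m$ their translation has the optimal exponent.

\subsection{The lower bound}

A representation has \emph{relative hardness} at most $k$ if generalised unit-clause propagation $\rk_k$ detects every inconsistent partial assignment to the variables of $S$. \emph{Relative w-hardness} uses $k$-resolution instead (see Section \ref{sec:prelim}). Every AC-representation has relative hardness at most $1$.

\begin{thm}\label{thm:main}
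Let $0<\ve<1$. For all sufficiently large $m$ there is an explicit satisfiable system $S_m$ with $m$ equations and at most $2^{\ve m}$ variables, such that the following holds for every fixed $k\ge1$ once $m$ is large enough.
\begin{enumerate}
\item\label{m1} Every CNF-representation $F$ of $S_m$ of relative hardness at most $k$ has $\ell(F)\ge 2^{(1-\ve)m/k}$. In particular, every AC-representation has $\ell(F)\ge2^{(1-\ve)m}$.
\item\label{m2} Every CNF-representation $F$ of $S_m$ of relative w-hardness at most $k$ has $\ell(F)\ge 2^{(1-\ve)m/(2k)}$.
\item\label{m3} $S_m$ has a CNF-representation of relative hardness at most $k$ and size $O(2^{m/k}+2^{\ve m})$.
\end{enumerate}
\end{thm}

The variables of $S_m$ come in a constant number $L$ of blocks. A sum $u$ of equations yields an inconsistent partial assignment $\vp_u$, which conflicts with every solution in at least one block. We fix a random $u$ and walk backwards through the refutation of $\vp_u$, holding a solution $x$ which falsifies the current statement and conflicts with $\vp_u$ in exactly one block $i$. At each step we exchange $x$ for a similar solution, so that the refutation never locates $i$.

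An exchange is obstructed if the current statement fixes the parity of the number of conflicts within some set of blocks. The following example indicates why this matters for the exponent.

\begin{examp}\label{exp:half}
Such a parity is an inner product $\ip ua$ in $\ZZ_2^m$, where $a$ depends on $x$. It is constant if $u$ ranges over a subspace of dimension $m/2$ and $a$ over the orthogonal complement. Both sides have density $2^{-m/2}$. So if we dealt with obstructions by discarding exceptional $u$ or $x$ in advance, then about $2^{m/2}$ statements could make us discard everything.
\end{examp}

We therefore allow obstructions, and keep account of them. If the refutation has at most $2^{(1-\delta)m}$ statements, then an obstruction implies that $u$ carries information about linear forms in $x$. We record these forms, sorted by the rate at which they are known, and for each rate we keep a large set of blocks which they cannot cut. An exchange may create new information, but only at lower rates. A lexicographic count shows that the sets of blocks never become too small.

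\subsection{Upper bounds}

Together with the upper bound of \cite{GK}, Theorem \ref{thm:main} gives systems with $2^{o(m)}$ variables whose shortest AC-representations have size $2^{(1\pm o(1))m}$. Part \ref{m3} shows that for our systems the exponent $1/k$ is correct on every level. Consequently, turning a representation of relative hardness $k$ into an AC-representation can raise the size almost to the $k$-th power (Corollary \ref{cor:levels}). This confirms the expectation in \cite[Subsection 1.3.3]{GK} that such transformations are not fixed-parameter tractable in $k$.

\subsection{Literature review}

\subsubsection{Lower bounds for linear systems}

The superpolynomial bound of \cite{GK} combines a simulation by monotone circuits, going back to \cite{BKNW}, with the lower bound of \cite{BGW} for functions computed by monotone span programs. Later circuit bounds transfer in the same way. Bounds $2^{n^{\Omega(1)}}$ for systems of XOR-constraints follow from \cite{GGKS,GKRS}. The bound of \cite{CGRSS} for odd factors gives $2^{m^{1/3-o(1)}}$, and \cite{CFMSY} proves $2^{n^{1/3-o(1)}}$ for a rank function. The closest result we know is by Sheshadri \cite{She}, who obtains $2^{\Omega(s)}$ for a span test with $s^2$ columns and about $s\log s$ rows. This is $2^{\Omega(\sqrt n)}$ and $2^{\Omega(m/\log m)}$.

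These results do not determine the dependence on $m$, which is our subject. As a function of $n$ alone they are stronger than Theorem \ref{thm:main}, since our systems have many variables. Note also that the simulation in \cite{GK} has polynomial overhead, which would spoil the exponent, so we replace it by one with linear overhead.

\subsubsection{Methods}

The rule systems of Section \ref{sec:rules} are a form of cyclic monotone circuits, as in the fusion method \cite{Kar}. Walking backwards through them is the dag-like game of \cite{Raz,GGKS}. Fixing the parts of an input which have become too well known is the density-restoring step of lifting theorems \cite{GPW}; here it is applied to subspaces, and at many rates simultaneously. Independent copies come from information theory \cite{ZY}, and Kolmogorov complexity has been applied to combinatorial rectangles for example in \cite{RZ}. Lemma \ref{lem:copy} uses the triangular independence argument for set pairs \cite{Lov,Fra}, and the second-moment estimate for inner products \cite{CG}.

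\subsection{Overview on results}

Section \ref{sec:prelim} fixes notation. Section \ref{sec:rules} converts representations into rule systems, and Section \ref{sec:systems} defines the hard systems. Section \ref{sec:copies} provides the tool for exchanging solutions. The lower bound for rule systems is Theorem \ref{thm:rules} in Section \ref{sec:lower}, where we also derive Parts \ref{m1} and \ref{m2} of Theorem \ref{thm:main} and a bound for monotone circuits. Part \ref{m3} is proved in Section \ref{sec:upper}, and Section \ref{sec:open} lists open problems.

\section{Preliminaries}\label{sec:prelim}

We use the notation of \cite{GK}. So $\vp*F$ is the result of applying the partial assignment $\vp$ to the clause-set $F$, and $\bot$ is the empty clause. Unit-clause propagation is $\rk_1$. For $k\ge2$ the reduction $\rk_k$ sets a literal $y$ to $1$ whenever $\rk_{k-1}(\langle y\to0\rangle*F)=\{\bot\}$, and repeats this as long as possible, returning $\{\bot\}$ once the empty clause appears. The result does not depend on the order, and refutability by $\rk_k$ is preserved under partial assignments \cite{Kul}. In \emph{$k$-resolution} every step has a parent clause of length at most $k$.

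A representation $F$ of $S$ has \textbf{relative hardness} at most $k$ if $\rk_k(\vp*F)=\{\bot\}$ for all $\vp$ with $\var(\vp)\sse\var(S)$ and $\vp*F$ unsatisfiable. It has \textbf{relative w-hardness} at most $k$ if all these $\vp*F$ have $k$-resolution refutations.

Logarithms are binary, and $[L]:=\{1,\dots,L\}$. Let $\mathrm C(a\mid c)$ be plain conditional Kolmogorov complexity. One string $\mathfrak s$, specified in Section \ref{sec:copies}, belongs to every condition, and we measure in units of $m$ bits:
\[\kappa(a\mid c):=\mathrm C(a\mid c,\mathfrak s)/m.\]
The symbols $\lesssim$, $\gtrsim$, $\approx$ hide additive errors $O((\log m)/m)$, with constants independent of $\mathfrak s$. By \emph{advice} we mean $O(\log m)$ additional bits. For strings of length $O(m)$ we use the following standard facts \cite{SUV}.
\begin{description}
\item[(K1)] Every finite non-empty set $T$ has an element $a$ with $\kappa(a\mid c)\gtrsim(\log|T|)/m$. If $T$ can be enumerated from $c$, $\mathfrak s$ and advice, then $\kappa(a\mid c)\lesssim(\log|T|)/m$ for all $a\in T$.
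\item[(K2)] $\kappa(a,a'\mid c)\approx\kappa(a\mid c)+\kappa(a'\mid a,c)$. Hence information is symmetric: $\kappa(a\mid c)-\kappa(a\mid a',c)\approx\kappa(a'\mid c)-\kappa(a'\mid a,c)$.
\item[(K3)] The relation $\mathrm C(a\mid c)<t$ is recursively enumerable.
\end{description}
Up to the error term, complexity does not increase when the argument is replaced by a computable function of it, or when the condition is extended.

\section{Measuring representations by rules}\label{sec:rules}

\begin{defi}
Let $\Sol$ be the set of solutions of a satisfiable system $S$. A \textbf{statement} is a subset of $\Sol$. A \textbf{rule} $Q_1,Q_2\vdash Q$ is a triple of statements with $Q_1\cap Q_2\sse Q$; the premises may coincide. The \textbf{initial statements} of a partial assignment $\vp$ are $\Sol$ and the sets $\{s\in\Sol:s(v)=\vp(v)\}$ for $v\in\var(\vp)$. A set of rules \textbf{refutes} $\vp$ if it derives $\emptyset$ from the initial statements.
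\end{defi}

\begin{lem}\label{lem:rules}
Fix $k\ge1$. If $S$ has a representation $F$ of relative hardness at most $k$, then one set of $O(\ell(F)^k)$ rules refutes all partial assignments which extend to no solution of $S$. For relative w-hardness at most $k$, the same holds with $O(\ell(F)^{2k})$ rules.
\end{lem}
\begin{proof}
Extend each $s\in\Sol$ in one fixed way to a satisfying assignment of $F$. For a literal or clause $C$ let $[C]$ be the set of solutions whose extension satisfies $C$. For $C=\{y_1,\dots,y_w\}$ put
\[G_t:=[C]\cap[\ol{y_1}]\cap\dots\cap[\ol{y_t}],\qquad G'_t:=[\ol{y_t}]\cap\dots\cap[\ol{y_w}],\]
so that $G_0=[C]$, $G_w=\emptyset$ and $G'_{w+1}=\Sol$. The $3w$ rules
\[G_{t-1},[\ol{y_t}]\vdash G_t,\qquad G'_{t+1},[\ol{y_t}]\vdash G'_t,\qquad G_{t-1},G'_{t+1}\vdash[y_t]\]
carry out unit-clause propagation on $C$, once $[C]$ is available. As $[C]=\Sol$ for $C\in F$, this settles $k=1$, with a rule set $\mathcal R_1$ of size at most $3\ell(F)$.

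To \emph{relativise} a rule to $C$ means to replace each of its statements $Q$ by $Q\cup[C]$. This yields a rule again, turns $\emptyset$ into $[C]$, and turns $[\ol y]$ into $\Sol$ for $y\in C$. Let $\mathcal R_k$ consist of $\mathcal R_{k-1}$, its relativisations to all literals $y$, and the rules $[y']\vdash[y']\cup[y]$ for all literals $y,y'$. Then $|\mathcal R_k|=O(\ell(F)^k)$. By induction on $k$, whenever $\rk_k$ refutes $\psi*F$ for a partial assignment $\psi$ to any variables of $F$, the set $\mathcal R_k$ derives $\emptyset$ from $\Sol$ and the $[y]$ with $\psi(y)=1$. Indeed, the relativisation to $y$ derives $[y]$ when $\rk_k$ sets $y$, and $\mathcal R_{k-1}$ detects the final empty clause.

For $k$-resolution, call a clause over $\var(F)$ short if its length is at most $k$. Take the propagation rules for the clauses of $F$ and for all short clauses, and relativise them to every short clause $C$. Add $[C']\vdash[C']\cup[C]$ for all short $C,C'$. These are $O(\ell(F)^{2k})$ rules. Consider a short clause $C$ in a $k$-resolution refutation of $\vp*F$. Following long parent clauses backwards, we see that $C$ is obtained from an axiom or an earlier short clause by successive resolutions with earlier short clauses. So, after applying $\vp$ and falsifying $C$, unit-clause propagation on $F$ and the earlier short clauses gives a conflict. Thus we derive $[C]$ for each short $C$ in turn, ending with $[\bot]=\emptyset$.
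\end{proof}

\section{Systems of XOR-constraints}\label{sec:systems}

\subsection{The hard systems}

Fix $0<\delta<1$ and an integer $d\ge2$. Let $H:=8/\delta$, and choose an integer $P$ such that $\tau:=(1-\delta/4)/P$ satisfies $\tau(H+1)\le\delta/8$. Put
\begin{gather*}
\alpha_p:=1-p\tau,\qquad\beta_p:=\alpha_p+\tau\quad(0\le p\le P),\qquad\lambda:=\delta/(6d),\\
D:=\lceil d(H+1)\rceil,\qquad D':=\lceil d(1+4/\lambda)\rceil,\qquad L:=2^{D(D+2)^{P+1}}(P+3)dD'.
\end{gather*}
So $\alpha_0=1$ and $\alpha_P=\delta/4>\lambda$. Let $\FF$ be a field with $2^e\ge L$ elements, with trace $\Tr:\FF\to\ZZ_2$. For distinct $t_1,\dots,t_L\in\FF$ let $g_i:=(1,t_i,\dots,t_i^{d-1})$. Any $d$ of these vectors form a basis of $\FF^d$. All this is constant, and hidden constants may depend on it.

For $N\to\infty$ let $E:=\FF^N$ and $m:=deN$, so that $|E|=2^{m/d}$. The space $\FF^d\otimes_\FF E$ has dimension $m$ over $\ZZ_2$. Fix $\xi_0\in E\setminus\{0\}$, and put $b:=g_1\otimes\xi_0$.

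\begin{defi}\label{def:system}
The system $S_m$ has the boolean variables $v_{i,\xi}$ for $i\in[L]$ and $\xi\in E\setminus\{0\}$. Its $m$ equations are the coordinates over $\ZZ_2$ of
\[\sum_{i,\xi}v_{i,\xi}\,(g_i\otimes\xi)=b.\]
\end{defi}

For $x\in E^L$ and $U\sse[L]$ let $a_U(x):=\sum_{i\in U}g_i\otimes x_i$, and let $X:=\{x\in E^L:a_{[L]}(x)=b\}$. Each $x\in X$ gives a solution $s_x$, which sets $v_{i,\xi}$ to $1$ iff $x_i=\xi$.

\begin{examp}
For $d=2$ the set $X$ is given by $\sum_ix_i=\xi_0$ and $\sum_it_ix_i=t_1\xi_0$. For every $d$ we have $(\xi_0,0,\dots,0)\in X$.
\end{examp}

Sums of equations correspond to the $2^m$ linear maps $u:\FF^d\to E$, via the non-degenerate pairing $\ip u{g\otimes\xi}:=\Tr(u(g)\cdot\xi)$. Suppose $\ip ub=1$. Let $\vp_u$ set to $0$ all $v_{i,\xi}$ with $\ip u{g_i\otimes\xi}=1$; this assignment extends to no solution. The \textbf{pattern} of $x\in X$ is the vector $z\in\ZZ_2^L$ with $z_i=\ip u{g_i\otimes x_i}$. It marks the blocks where $s_x$ conflicts with $\vp_u$. We write $z(U):=\sum_{i\in U}z_i=\ip u{a_U(x)}$, and $e_i$ for the $i$-th unit vector.

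\subsection{Views}

We regard $x\in X$ as the linear map $\FF^L\to E$, $\gamma\mapsto\sum_i\gamma_ix_i$. For $c\in\FF^d$ let $\gamma_U(c)\in\FF^L$ have the entries $c\cdot g_i$ for $i\in U$, and $0$ elsewhere. On the Reed--Solomon code $R:=\gamma_{[L]}(\FF^d)$ all $x\in X$ agree.

A \textbf{view} is a subspace $\Gamma$ with $R\sse\Gamma\sse\FF^L$. There are constantly many views. The restriction $x_\Gamma$, encoded via a fixed basis of $\Gamma$, takes $2^{m\,h(\Gamma)}$ values on $X$, where
\[h(\Gamma):=(\dim\Gamma-d)/d.\]
For $U\sse[L]$ and a subspace $V\sse\FF^d$ define
\[W(U,\Gamma):=\{c:\gamma_U(c)\in\Gamma\}^\perp,\qquad\Gamma[U,V]:=\Gamma+\gamma_U(V^\perp),\qquad\Gamma[U]:=\Gamma[U,0].\]

\begin{lem}\label{lem:views}
Let $W:=W(U,\Gamma)$.
\begin{enumerate}
\item $h(\Gamma[U,V])-h(\Gamma)=(\dim(V+W)-\dim V)/d$.
\item If $x,y\in X$ agree on $\Gamma$, then $a_U(x)-a_U(y)\in W\otimes E$. This difference lies in $V\otimes E$ iff $x,y$ agree on $\Gamma[U,V]$.
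\end{enumerate}
\end{lem}
\begin{proof}
The quotient $\Gamma[U,V]/\Gamma$ is isomorphic to $V^\perp/(V^\perp\cap W^\perp)$. For the second part, note that contracting $a_U(x)$ with $c\in\FF^d$ gives $x(\gamma_U(c))$.
\end{proof}

Say that $U$ \textbf{splits} $I\sse[L]$ if $|I\cap U|\ge d$ and $|I\setminus U|\ge d$. Call $I$ \textbf{pure} for $\Gamma$ if $W(U,\Gamma)=\FF^d$ for every $U$ which splits $I$; for such $U$ we then have $h(\Gamma[U])=h(\Gamma)+1$. Purity is inherited by smaller views. Finally let $\Sp(\Gamma,I)$ be the set of $t\in I$ for which some $\gamma\in\Gamma$ has $\gamma_t\ne0$ and fewer than $d$ non-zero entries within $I$.

\begin{lem}\label{lem:pure}
For every view $\Gamma$ and $I\sse[L]$ we have $|\Sp(\Gamma,I)|\le d\dim\Gamma$, and some $J\sse I$ with $|J|\ge2^{-\dim\Gamma}|I|$ is pure for $\Gamma$.
\end{lem}
\begin{proof}
Among the restrictions to $I$ of the sparse vectors $\gamma$ choose a basis of their span. The supports of its members cover $\Sp(\Gamma,I)$.

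If $I$ is not pure, then $\gamma_U(c)\in\Gamma$ for some $c\ne0$ and some $U$ splitting $I$. Since $R\sse\Gamma$, the same holds for the complement of $U$, so assume $|I\setminus U|\ge|I|/2$. Fewer than $d$ of the $c\cdot g_i$ vanish. Hence $\gamma_U(c)$ is non-zero on $I$, but zero on $I\setminus U$. So passing from $I$ to $I\setminus U$ lowers the dimension of the projection of $\Gamma$, and this can happen at most $\dim\Gamma$ times.
\end{proof}

\section{Copies of a solution}\label{sec:copies}

Throughout this section and Subsections \ref{sec:pos} and \ref{sec:move} we assume, aiming at a contradiction, that a set of at most $2^{(1-\delta)m}$ rules refutes every $\vp_u$ with $\ip ub=1$. The number $m$ is sufficiently large in terms of $\delta$ and $d$.

We form a directed graph of out-degree at most $2$. Each statement $Q$ occurring in the rules is the root of a binary tree, which leads to the rules with conclusion $Q$. Each rule has edges to the roots for its premises. For a node $j$ in the tree of $Q$ put
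\[X_j:=\{x\in X:s_x\notin Q\}.\]
There are $O(2^{(1-\delta)m})$ nodes, which we number consecutively. The string $\mathfrak s$ describes $N$, $b$, the graph and all sets $X_j$. So $\kappa(j)\lesssim1-\delta$ for every node, and $\kappa(j'\mid j)\approx0$ for every successor $j'$ of $j$. By (K1) we can fix $u$ with $\ip ub=1$ and $\kappa(u)\approx1$.

For $x\in X$ and a condition $c$, which will be $u$ or a node, the \textbf{deficiency} of a view is
\[\Delta_c(\Gamma):=h(\Gamma)-\kappa(x_\Gamma\mid c).\]
We have $\Delta_c(R)\approx0$, and for $\Gamma\sse\Gamma'$ the chain rule gives
\begin{equation}\label{eq:incr}
0\lesssim\Delta_c(\Gamma')-\Delta_c(\Gamma)\approx h(\Gamma')-h(\Gamma)-\kappa(x_{\Gamma'}\mid x_\Gamma,c).
\end{equation}
The size of the rule set is exploited through the next inequality. From $\kappa(u)+\kappa(x_\Gamma\mid u)\lesssim\kappa(j)+\kappa(x_\Gamma\mid j)+\kappa(u\mid j,x_\Gamma)$ we obtain
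\begin{equation}\label{eq:load}
\kappa(u\mid j,x_\Gamma)\gtrsim\delta+\Delta_j(\Gamma)-\Delta_u(\Gamma).
\end{equation}

\begin{defi}
A view $A$ is \textbf{$\beta$-closed} for $x$ given $c$ if all views $\Gamma$ satisfy, without any error term,
\[\Delta_c(\Gamma)-\Delta_c(\Gamma\cap A)\le\beta\,\bigl(h(\Gamma)-h(\Gamma\cap A)\bigr).\]
\end{defi}

\begin{lem}\label{lem:closed}
Let $\alpha<\beta$ be constants. If $\kappa(x_\Gamma\mid x_A,c)\gtrsim(1-\alpha)(h(\Gamma)-h(A))$ for all $\Gamma\supseteq A$, then $A$ is $\beta$-closed for $x$ given $c$.
\end{lem}
\begin{proof}
For $\Gamma\sse A$ there is nothing to show. Otherwise $h(\Gamma+A)-h(A)=h(\Gamma)-h(\Gamma\cap A)\ge1/d$, and $\kappa(x_\Gamma\mid x_{\Gamma\cap A},c)\gtrsim\kappa(x_{\Gamma+A}\mid x_A,c)$. Now apply \eqref{eq:incr}; the slack $(\beta-\alpha)/d$ absorbs the errors.
\end{proof}

\begin{defi}
Call $x\in X$ \textbf{admissible} if $\kappa(x)\ge h(\FF^L)-1$. For admissible $x\in X_j$, a \textbf{copy of $x$ over $\Gamma$} is an admissible $y\in X_j$ with $y_\Gamma=x_\Gamma$ and
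\begin{equation}\label{eq:dom}
\kappa(y_{\Gamma''}\mid y_{\Gamma'},j)\ge\kappa(x_{\Gamma''}\mid x_{\Gamma'},j)\qquad\text{for all views }\Gamma'\sse\Gamma''.
\end{equation}
\end{defi}

The next lemma says that we can change the pattern freely, apart from certain parities, and that each of these parities gives a short description of a part of $u$.

\begin{lem}\label{lem:copy}
Let $x\in X_j$ be admissible with pattern $z$, and let $\Gamma$ be a view. There is a family of subsets of $[L]$, closed under complementation and called the sets \textbf{biased over $\Gamma$}, with the following properties.
\begin{enumerate}
\item\label{c1} If $z'(U)=z(U)$ for all biased $U$, then some copy $x'$ of $x$ over $\Gamma$ has pattern $z'$ and satisfies $\kappa(x'\mid j,x_\Gamma,u)\approx\kappa(x'\mid j,x_\Gamma)$.
\item\label{c2} If $U$ is biased, $\Gamma'\supseteq\Gamma$ is a view, $W=W(U,\Gamma')$, and $V\sse\FF^d$ is a subspace, then
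\[\kappa\bigl(u|_{V+W}\bigm|u|_V,\,j,\,x_\Gamma\bigr)\lesssim\Delta_j(\Gamma'[U,V])-\Delta_j(\Gamma').\]
\end{enumerate}
\end{lem}
\begin{proof}
Let $\pi:=(j,x_\Gamma)$. Let $Y$ be the set of copies, so that $x\in Y$. A subscript $z'$ on a set selects its elements of pattern $z'$. The right-hand sides of \eqref{eq:dom} can be given as advice. So by (K3) we can compute from $\pi$ and advice a sequence $Y^0\supseteq Y^1\supseteq\cdots$ of subsets of $\{y\in X_j:y_\Gamma=x_\Gamma\}$ which is eventually equal to $Y$.

\emph{Listing small classes.} For an integer $\nu=O(m)$ we enumerate a set $T_\nu$, without using $u$. At stage $t$ we look for an affine subspace $G$ of the $\ZZ_2$-space $E^L$, of codimension at most $L$, such that $G\cap Y^t$ has at most $2^\nu$ elements and contains an unlisted one. As long as there is such a $G$, we list all of $G\cap Y^t$. Let $G_1,G_2,\dots$ be the subspaces used, and let $y_a$ be a point newly listed with $G_a$. Since the $Y^t$ decrease, $y_{a'}\notin G_a$ for $a'>a$. Hence the indicator functions of the $G_a$ are linearly independent. They are polynomials of degree at most $L$ in $O(m)$ variables, and so
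\[|T_\nu|\le2^\nu m^{O(1)}.\]
A pattern is prescribed by $L$ affine equations. Thus $T_\nu$ contains every class $Y_{z'}$ with at most $2^\nu$ elements.

If $Y_{z'}\ne\emptyset$, take $\nu=\lceil\log|Y_{z'}|\rceil$. By (K1) some $x'\in Y_{z'}$ has $\kappa(x'\mid\pi,u)\gtrsim\nu/m\gtrsim\kappa(x'\mid\pi)$. So for Part \ref{c1} it will suffice to show $Y_{z'}\ne\emptyset$.

\emph{A computable approximation.} Let $s:=|Y_z|$, $\nu:=\lceil\log s\rceil$, $T:=T_\nu$ and $\theta:=\lceil2^\nu/64\rceil$; then $\theta-1<s/32$. Both $T$ and $T\setminus Y$ are enumerable. Add $\nu$ and the numbers $\lfloor|T|/\theta\rfloor$ and $\lfloor|T\setminus Y|/\theta\rfloor$ to the advice. We can then compute a stage $t$ at which fewer than $\theta$ elements of each of the two sets are still missing. Let $Z$ be the set of listed points which lie in $Y^t$. Then
\[|Y_z\setminus Z|<s/32,\qquad|Z\setminus Y|<s/32,\qquad|Z|\le s\,m^{O(1)}.\]

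Write $Z(y,\Gamma')$ for the set of elements of $Z$ agreeing with $y$ on $\Gamma'$. Let $\Gamma\sse\Gamma'\sse\Gamma''$ and $y\in Z\cap Y$. From $j$, $y_{\Gamma'}$ and advice we can compute $Z(y,\Gamma')$, and order the restrictions of its elements to $\Gamma''$ by decreasing frequency. In this order $y_{\Gamma''}$ has rank at most $|Z(y,\Gamma')|/|Z(y,\Gamma'')|$. So \eqref{eq:dom} yields, for a suitable constant $c_0$,
\begin{equation}\label{eq:light}
|Z(y,\Gamma'')|\le m^{c_0}\,2^{-m\kappa(x_{\Gamma''}\mid x_{\Gamma'},j)}\,|Z(y,\Gamma')|.
\end{equation}
Let $Z^*$ be the set of $y\in Z$ which satisfy all inequalities \eqref{eq:light}. It is computable from $\pi$ and advice, and $Z\cap Y\sse Z^*$. Define
\[\sigma_U:=\sum_{y\in Z^*}(-1)^{\ip u{a_U(y)}},\]
and call $U$ biased if $|\sigma_U|\ge s/4$. Complementing $U$ only changes the sign of $\sigma_U$.

\emph{Part \ref{c1}.} For every $z'$ we have $|Z^*_{z'}|=2^{-L}\sum_U(-1)^{z'(U)}\sigma_U$. If $z'$ and $z$ agree on the biased sets, then $|Z^*_{z'}|\ge|Z^*_z|-s/2>s/32$. Hence $Z^*_{z'}$ meets $Y$.

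\emph{Part \ref{c2}.} Let $\Gamma'':=\Gamma'[U,V]$ and $\mu:=\kappa(x_{\Gamma''}\mid x_{\Gamma'},j)$. For a linear map $u'$ put
\[\Phi(u'):=\sum_G\frac1{|G|}\Bigl(\sum_{y\in G\cap Z^*}(-1)^{\ip{u'}{a_U(y)}}\Bigr)^2,\]
where $G$ runs through the distinct sets $Z(y,\Gamma')$, $y\in Z$. By Cauchy--Schwarz, $\Phi(u)\ge\sigma_U^2/|Z|\ge4^\nu/(64|Z|)$.

Expand the squares. By Lemma \ref{lem:views}, $\Phi(u')$ depends only on $u'|_W$. If we average over all $u'$ with $u'|_V=u|_V$, then, by the same lemma, only pairs agreeing on $\Gamma''$ contribute. So by \eqref{eq:light} the average is at most $m^{c_0}2^{-m\mu}|Z|$. By Markov's inequality, at most a fraction $m^{O(1)}2^{-m\mu}$ of the extensions of $u|_V$ to $V+W$ reach the value $4^\nu/(64|Z|)$. There are $2^{m(h(\Gamma'')-h(\Gamma'))}$ extensions altogether. Those reaching this value include $u|_{V+W}$, and they can be listed from $\pi$, $u|_V$ and advice. The claim follows by (K1) and \eqref{eq:incr}.
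\end{proof}

\section{No representations with a smaller exponent}\label{sec:lower}

\subsection{Positions}\label{sec:pos}

We now state what is maintained during the walk. All conditions are exact, so errors cannot accumulate, however long the walk is.

\begin{defi}
A \textbf{position at node $j$} consists of $x\in X_j$, a block $i\in[L]$, views $\Lambda$ and $R=A_0\sse\dots\sse A_P$, and sets $[L]\supseteq I_0\supseteq\dots\supseteq I_P\ni i$, such that for all $0\le p\le P$:
\begin{description}
\item[(P1)] $x$ is admissible and has pattern $e_i$.
\item[(P2)] $\dim A_p\le D$, and $A_p$ is $\beta_p$-closed for $x$ given $u$.
\item[(P3)] $I_p$ is pure for $A_p$, and $|I_p|\ge2^{-D\rho_p}L$, where
\[\rho_p:=\sum_{t=0}^p(D+1-\dim A_t)\,(D+2)^{P-t}.\]
\item[(P4)] $\dim\Lambda\le D'$, the view $\Lambda$ is $\lambda$-closed for $x$ given $j$, and $i\notin\Sp(\Lambda,I_p)$.
\item[(P5)] $\kappa(u(g_i)\mid j,x)\ge2\lambda$.
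\end{description}
\end{defi}

The $A_p$ record what $u$ knows about $x$, and $\Lambda$ records what the node knows. The digits $D+1-\dim A_t$ lie between $1$ and $D$, so $\rho_P<(D+2)^{P+1}$.

\begin{lem}\label{lem:ends}
There is a position at the root for $\emptyset$, and there is none at the root for an initial statement of $\vp_u$.
\end{lem}
\begin{proof}
The root $j$ for $\emptyset$ has $X_j=X$ and $\kappa(j)\approx0$. The elements of $X$ with pattern $e_1$ include $(\xi_0,0,\dots,0)$, so they form an affine subspace of codimension at most $L$ in $X$. By (K1) one of them, $x$, has $\kappa(x\mid u)\approx h(\FF^L)$. Take $i=1$, $\Lambda=A_p=R$ and $I_p=[L]$. All deficiencies given $u$ or $j$ are $\approx0$, which gives the closedness conditions. A non-zero word of $R$ has fewer than $d$ zeros, so $[L]$ is pure for $R$ and $\Sp(R,[L])=\emptyset$. By symmetry of information $\kappa(u\mid j,x)\approx1$, whence $\kappa(u(g_1)\mid j,x)\approx1/d>2\lambda$.

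Now consider a position at the root $j$ for an initial statement. As $X_j\ne\emptyset$, we have $X_j=\{x\in X:x_t=\xi\}$ for some $v_{t,\xi}\in\var(\vp_u)$. By (P1), $t=i$. So $\kappa(x_i\mid j)\approx0$, and $\Delta_j(R+\FF e_i)-\Delta_j(R)\approx1/d>\lambda/d$. Since $\Lambda$ is $\lambda$-closed, this forces $e_i\in\Lambda$. Then $i\in\Sp(\Lambda,I_0)$, contrary to (P4).
\end{proof}

\subsection{Moving on}\label{sec:move}

\begin{lem}\label{lem:move}
If there is a position at $j$, then there is $x'\in X_j$ such that every successor $j'$ of $j$ with $x'\in X_{j'}$ has a position.
\end{lem}
\begin{proof}
Deficiencies refer to the element $x$ of the given position, unless stated otherwise.

\emph{Step 1: the views known to the node.} Admissibility and \eqref{eq:incr} give $\Delta_j(\Gamma)\lesssim2-\delta$ for all $\Gamma$. Let $\Gamma_0:=R$. For $p\ge1$ let $\Gamma_p$ maximise $\Delta_j(\Gamma)-\alpha_ph(\Gamma)$ among the views $\Gamma\supseteq\Gamma_{p-1}$. Put $h_p:=h(\Gamma_p)$. For all $0\le p\le P$ we have
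\begin{gather}
\Delta_j(\Gamma)-\Delta_j(\Gamma_p)\lesssim\alpha_p(h(\Gamma)-h_p)\qquad\text{for }\Gamma\supseteq\Gamma_p,\label{eq:max}\\
\Delta_j(\Gamma_p)\gtrsim\sum_{t=1}^p\alpha_t(h_t-h_{t-1})=\alpha_ph_p+\tau\sum_{t<p}h_t.\label{eq:gain}
\end{gather}
For $p=0$, \eqref{eq:max} holds because $\alpha_0=1$. By \eqref{eq:gain}, $h_P\le2/\alpha_P=H$, and so $\dim\Gamma_P\le D$.

Moreover $\Gamma_p\sse\Lambda$ for all $p$. Indeed, if $\Gamma_{p-1}\sse\Lambda$, then maximality gives $\Delta_j(\Gamma_p)-\Delta_j(\Gamma_p\cap\Lambda)\ge\alpha_p(h_p-h(\Gamma_p\cap\Lambda))$. By (P4) the reverse inequality holds with $\lambda<\alpha_p$ in place of $\alpha_p$. So $\Gamma_p\cap\Lambda=\Gamma_p$.

\emph{Step 2: the level.} Let $q\le P$ be maximal such that for all $p<q$ we have $A_p\sse\Gamma_p$, and some set $U_p$ biased over $\Gamma_p$ splits $I_p$. Put
\[\Sigma:=\alpha_qh_q+\tau\sum_{p<q}h_p,\]
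so that $\Delta_j(\Gamma_q)\gtrsim\Sigma$. For any view $\Gamma$, apply (P2) along the chain $\Gamma\cap A_0\sse\dots\sse\Gamma\cap A_P\sse\Gamma$ and sum up:
\begin{equation}\label{eq:tele}
\Delta_u(\Gamma)\lesssim\beta_Ph(\Gamma)+\tau\sum_{p=0}^Ph(\Gamma\cap A_p).
\end{equation}
Note that $\beta_P+(P-q+1)\tau=\alpha_q+2\tau$. For $\Gamma=\Gamma_q$ we bound $h(\Gamma\cap A_p)$ by $h_p$ if $p<q$, and by $h_q$ otherwise. This gives $\Delta_u(\Gamma_q)\lesssim\Sigma+2\tau H$, and so by \eqref{eq:load}
\begin{equation}\label{eq:ubig}
\kappa(u\mid j,x_{\Gamma_q})\gtrsim3\delta/4.
\end{equation}

\emph{Step 3: no set biased over $\Gamma_q$ splits $I_P$.} Suppose that $U_q$ is such a set, and let $\Gamma:=\Gamma_q[U_q]$. For $p\le q$ let $W_p:=W(U_p,\Gamma_p)$ and $w_p:=(\dim W_p)/d$. Put
\[\Theta:=\alpha_q(1-w_q)+\tau\sum_{p<q}(1-w_p).\]

First we bound $\Delta_u(\Gamma)$. For $p<q$, purity of $I_p$ gives
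\[h(A_p)+1=h(A_p[U_p])\le h(\Gamma_p[U_p])=h_p+w_p.\]
Likewise, purity of $I_P$ gives $h(\Gamma\cap A_P)+1\le h(\Gamma)=h_q+w_q$. Inserting these bounds into \eqref{eq:tele}, we get
\begin{equation}\label{eq:upper}
\begin{split}
\Delta_u(\Gamma)&\lesssim\beta_P+(\alpha_q+2\tau)(h_q+w_q-1)+\tau\sum_{p<q}(h_p+w_p-1)\\
&\le\beta_P+\Sigma-\Theta+2\tau H.
\end{split}
\end{equation}

Next we describe $u$, given $j$ and $x_{\Gamma_q}$. Let $V_p:=W_p+\dots+W_q$ and $v_p:=(\dim V_p)/d\ge w_p$. We describe the restrictions of $u$ to $V_q,V_{q-1},\dots,V_0,\FF^d$ in turn.
\begin{itemize}
\item By Lemma \ref{lem:copy}, Part \ref{c2}, with $\Gamma'=\Gamma_q$ and $V=0$, the restriction to $V_q$ costs at most $\Delta_j(\Gamma)-\Delta_j(\Gamma_q)$.
\item For $p<q$, apply the same part over $\Gamma_p$, with $\Gamma'=\Gamma_p$ and $V=V_{p+1}$. By \eqref{eq:max} and Lemma \ref{lem:views}, the extension from $V_{p+1}$ to $V_p$ costs at most $\alpha_p(v_p-v_{p+1})$.
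\item The extension from $V_0$ to $\FF^d$ costs at most $1-v_0$.
\end{itemize}
Summation by parts shows
\[1-v_0+\sum_{p<q}\alpha_p(v_p-v_{p+1})=\alpha_q(1-v_q)+\tau\sum_{p=1}^q(1-v_p)\le\Theta+\tau.\]
Hence $\kappa(u\mid j,x_\Gamma)\lesssim\Delta_j(\Gamma)-\Sigma+\Theta+\tau$. Together with \eqref{eq:load} and \eqref{eq:upper} this yields
\[\delta\lesssim\beta_P+2\tau H+\tau=\delta/4+2\tau(H+1)\le\delta/2,\]
a contradiction.

\emph{Step 4: the blocks available for the conflict.} We distinguish two cases.
\begin{description}
\item[Case (a):] $A_q\not\sse\Gamma_q$. Let $I:=I_P$.
\item[Case (b):] $A_q\sse\Gamma_q$. Let $I:=I_q$.
\end{description}
In both cases no set biased over $\Gamma_q$ splits $I$. This is Step 3 in Case (a) or if $q=P$, and otherwise it is the maximality of $q$. Let
\[B:=\Sp(\Lambda,I)\cup\{t\in[L]:\kappa(u(g_t)\mid j,x_{\Gamma_q})<3\lambda\}.\]
Any $d$ of the values $u(g_t)$ determine $u$, and $3\lambda d=\delta/2$. So \eqref{eq:ubig} implies $|B|<dD'+d$.

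We claim that no set $U$ biased over $\Gamma_q$ separates $i$ from an element of $I\setminus B$. After complementing $U$ if necessary, $|U\cap I|<d$. Consider $t\in U\cap I$. If $t\in\Sp(\Lambda,I)$, then $t\in B$, and $t\ne i$ by (P4). Otherwise every $c$ with $\gamma_U(c)\in\Lambda$ has $c\cdot g_t=0$, that is, $g_t\in W(U,\Lambda)$. Then Lemma \ref{lem:copy}, Part \ref{c2}, with $\Gamma'=\Lambda\supseteq\Gamma_q$ and $V=0$, gives
\[\kappa(u(g_t)\mid j,x_{\Gamma_q})\lesssim\Delta_j(\Lambda[U])-\Delta_j(\Lambda)\le\lambda.\]
Again $t\in B$, and $t\ne i$ by (P5). So $U$ contains neither $i$ nor an element of $I\setminus B$, which proves the claim.

\emph{Step 5: the new position.} Put $A'_p:=A_p\cap\Gamma_q$ for $p\le q$, and $A'_p:=\Gamma_p$ for $p>q$. This is an increasing chain of views of dimension at most $D$, with $A'_0=R$ and $A'_p=A_p$ for $p<q$. By Lemma \ref{lem:pure} choose $J\sse I$, pure for $\Gamma_P$, with $|J|\ge2^{-D}|I|$. Let $I'_p:=J$ for $p\ge q$ in Case (a), and for $p>q$ in Case (b). For the other $p$ let $I'_p:=I_p$. These sets decrease and contain $J$, and $I'_p$ is pure for $A'_p$.

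For the sizes in (P3), let $\rho'_p$ belong to the new chain. Where $I'_p$ was defined as $I_p$, we have $\rho'_p=\rho_p$. In Case (b), $\rho'_p\ge\rho_q+1$ for $p>q$. In Case (a), $\dim A'_q<\dim A_q$, and so for $p\ge q$
\[\rho'_p\ge\rho_q+(D+2)^{P-q}\ge\rho_P+1.\]
Thus the size conditions hold. Also $|J|\ge2^{-D(\rho_P+1)}L\ge(P+3)dD'$.

Let $\Lambda'$ maximise $\Delta_j(\Gamma)-\frac\lambda2h(\Gamma)$ among all views. Then $h(\Lambda')\le4/\lambda$, so $\dim\Lambda'\le D'$. By the size of $J$ we can choose
\[i'\in J\setminus\Bigl(B\cup\bigcup_{p=0}^P\Sp(\Lambda',I'_p)\Bigr).\]
By Step 4 the patterns $e_i$ and $e_{i'}$ agree on all sets biased over $\Gamma_q$. Lemma \ref{lem:copy}, Part \ref{c1}, provides a copy $x'$ of $x$ over $\Gamma_q$, with pattern $e_{i'}$ and
\begin{equation}\label{eq:indep}
\kappa(x'\mid j,x_{\Gamma_q},u)\approx\kappa(x'\mid j,x_{\Gamma_q}).
\end{equation}
Let $j'$ be a successor of $j$ with $x'\in X_{j'}$. Conditions (P1) and (P3) hold for the new data, and we check the others.

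For (P2), symmetry of information and \eqref{eq:indep} show $\kappa(u\mid j,x'_\Gamma)\approx\kappa(u\mid j,x_{\Gamma_q})$ for all $\Gamma\supseteq\Gamma_q$. Let $p\ge q$ and $\Gamma\supseteq\Gamma_p$. Using symmetry again, and then \eqref{eq:dom}, \eqref{eq:incr} and \eqref{eq:max}, we get
\[\kappa(x'_\Gamma\mid x'_{\Gamma_p},u)\gtrsim\kappa(x'_\Gamma\mid x'_{\Gamma_p},u,j)\approx\kappa(x'_\Gamma\mid x'_{\Gamma_p},j)\gtrsim(1-\alpha_p)(h(\Gamma)-h_p).\]
By Lemma \ref{lem:closed}, $\Gamma_p$ is $\beta_p$-closed for $x'$ given $u$. This settles the levels $p>q$. For $p\le q$ and any $\Gamma$, consider the chain $\Gamma\cap A'_p\sse\Gamma\cap\Gamma_q\sse\Gamma$. On the upper link the deficiency of $x'$ given $u$ grows at rate at most $\beta_q\le\beta_p$, as just shown. On the lower link $x'$ and $x$ have identical restrictions, so the rate is at most $\beta_p$ by the old (P2). Hence $A'_p$ is $\beta_p$-closed.

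For (P4), let $\Gamma\supseteq\Lambda'$. By $\kappa(j'\mid j)\approx0$, by \eqref{eq:dom}, and by the choice of $\Lambda'$,
\[\kappa(x'_\Gamma\mid x'_{\Lambda'},j')\gtrsim\kappa(x_\Gamma\mid x_{\Lambda'},j)\gtrsim(1-\lambda/2)(h(\Gamma)-h(\Lambda')).\]
So Lemma \ref{lem:closed} applies. The condition on $\Sp$ holds by the choice of $i'$.

For (P5), \eqref{eq:indep} remains true with $u(g_{i'})$ in place of $u$. By symmetry of information, and since $i'\notin B$,
\[\kappa(u(g_{i'})\mid j',x')\gtrsim\kappa(u(g_{i'})\mid j,x')\approx\kappa(u(g_{i'})\mid j,x_{\Gamma_q})\ge3\lambda.\qedhere\]
\end{proof}

\subsection{The size of representations}

\begin{thm}\label{thm:rules}
Fix $0<\delta<1$ and $d\ge2$. For all sufficiently large multiples $m$ of $de$, every set of rules for $S_m$ which refutes all $\vp_u$ with $\ip ub=1$ has more than $2^{(1-\delta)m}$ elements.
\end{thm}
\begin{proof}
Otherwise we are in the setting of Section \ref{sec:copies}. Fix a derivation of $\emptyset$ from the initial statements of $\vp_u$, and start at the root for $\emptyset$, where Lemma \ref{lem:ends} gives a position. Within the tree of a derived statement we move towards the rule by which it was first derived. The set $X_j$ does not change along the way, so Lemma \ref{lem:move} supplies positions. At the rule itself, the element $x'\in X_j$ given by that lemma falsifies one of the premises, and we move to the root for that premise. The premise is initial or was derived earlier. So we finally obtain a position at the root for an initial statement, contradicting Lemma \ref{lem:ends}.
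\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, Parts \ref{m1} and \ref{m2}]
Take $\delta:=\ve/2$ and $d:=\lceil2/\ve\rceil$. If $m$ is not a multiple of $de$, use the system for the next smaller multiple, and add fewer than $de$ equations $w=0$ in new variables $w$. The solutions correspond one-to-one, so Theorem \ref{thm:rules} still applies. The number of variables is at most $L2^{m/d}+de\le2^{\ve m}$. By Lemma \ref{lem:rules} we have $\ell(F)^k=\Omega(2^{(1-\delta)m})$ in Part \ref{m1}, and $\ell(F)^{2k}=\Omega(2^{(1-\delta)m})$ in Part \ref{m2}. Both claims follow for large $m$.
\end{proof}

\begin{corol}\label{cor:base}
There is no $c<2$ such that all satisfiable systems with $m$ equations and $n$ variables have AC-representations of size $c^m\cdot n^{O(1)}$. There are systems with $m$ equations and $2^{o(m)}$ variables whose shortest AC-representations have size $2^{(1\pm o(1))m}$.
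\end{corol}
\begin{proof}
Choose $\ve$ small enough, respectively let $\ve$ tend to $0$ sufficiently slowly with $m$. The upper bound is \cite[Theorem 9.2]{GK}.
\end{proof}

The incidence graph of a system with $m$ equations has treewidth at most $m$, so the first statement also holds with treewidth in place of $m$. Furthermore, whether a selection from $n$ given vectors of $\ZZ_2^m$ spans a given target can be decided by a monotone circuit of size $O(n\cdot2^m)$, using one disjunction for each hyperplane avoiding the target. Here too the base is optimal.

\begin{corol}\label{cor:circuits}
For every $\ve>0$ and all large $m$ there are at most $2^{\ve m}$ explicit vectors in $\ZZ_2^m$, and a target, such that monotone circuits of fan-in $2$ deciding whether a selection of these vectors spans the target have at least $2^{(1-\ve)m}$ gates.
\end{corol}
\begin{proof}
Take the vectors $g_i\otimes\xi$ and the target $b$, with parameters as above. To each gate associate the set of solutions, read as selections, on which it has value $0$. An or-gate gives one rule, an and-gate gives two, and the output corresponds to $\emptyset$. Now select the variables not assigned by $\vp_u$. By induction, the statement of every gate with value $0$ on this selection is derived from $\vp_u$, and the output is such a gate. Apply Theorem \ref{thm:rules}.
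\end{proof}

\section{Representations of relative hardness $k$}\label{sec:upper}

We use the standard translation $X_1$ of a single XOR-constraint \cite[Section 8]{GK}, which has linear size. If all variables of the constraint but one are assigned, then unit-clause propagation on the translation sets the last one. If all are assigned and the constraint is violated, then it finds a conflict.

\begin{proof}[Proof of Theorem \ref{thm:main}, Part \ref{m3}]
The padding equations become unit-clauses, so assume that $de$ divides $m$. Write the $\ZZ_2$-space of all linear maps $u:\FF^d\to E$ as a direct sum $\mathcal H_1\oplus\dots\oplus\mathcal H_k$, with dimensions at most $\lceil m/k\rceil$. Introduce variables $p_{i,\eta}$ for $i\in[L]$ and $\eta\in E$. Let $F$ contain the $X_1$-translations of
\begin{align}
p_{i,\eta}&=\textstyle\bigoplus_\xi\Tr(\eta\cdot\xi)\,v_{i,\xi},\label{eq:u1}\\
p_{i,\eta+\eta'}&=p_{i,\eta}\oplus p_{i,\eta'},\label{eq:u2}\\
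\textstyle\bigoplus_ip_{i,u(g_i)}&=\ip ub\qquad\text{for }u\in\mathcal H_1\cup\dots\cup\mathcal H_k.\label{eq:u3}
\end{align}
For each $u$ in \eqref{eq:u3} introduce variables $y_{u,\zeta}$, one for every $\zeta\in\ZZ_2^L$ of parity $\ip ub$. Add the clause $\bigvee_\zeta y_{u,\zeta}$ and the binary clauses $y_{u,\zeta}\to(p_{i,u(g_i)}=\zeta_i)$. Then $F$ represents $S_m$, and $\ell(F)=O(|E|^2+2^{m/k})=O(2^{\ve m}+2^{m/k})$.

Let $\vp$ extend to no solution. By linear algebra, some sum $u$ of equations has all its variables assigned by $\vp$, and is violated. So \eqref{eq:u1} propagates values to all $p_{i,u(g_i)}$, with sum $\ip ub\oplus1$. Write $u=u^1+\dots+u^k$ with $u^t\in\mathcal H_t$. Suppose that for each $t<k$ one of the variables $y_{u^t,\zeta}$ is set to $1$. Unless a conflict arises earlier, \eqref{eq:u2} then propagates values to all $p_{i,u^k(g_i)}$, with sum $\ip{u^k}b\oplus1$, and this violates \eqref{eq:u3}.

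Now drop these $k-1$ assumptions one at a time. If $\rk_a$ gives a refutation under each choice of $y_{u^t,\zeta}$, then $\rk_{a+1}$ sets all these variables to $0$ and falsifies their clause. Hence $\rk_k(\vp*F)=\{\bot\}$.
\end{proof}

Choosing $\ve$ small in Parts \ref{m1} and \ref{m3} of Theorem \ref{thm:main} separates the levels.

\begin{corol}\label{cor:levels}
For all integers $k>k'\ge1$ and every $\eta>0$ there are systems with a representation of relative hardness at most $k$ and arbitrarily large size $s$, for which every representation of relative hardness at most $k'$ has size at least $s^{k/k'-\eta}$.
\end{corol}

\section{Conclusion and open problems}\label{sec:open}

For AC-representations of XOR-constraints, up to factors polynomial in the number of variables, the optimal base of the exponential dependence on the number of equations is $2$. For our systems, level $k$ of generalised unit-clause propagation divides the exponent by $k$.

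\subsection{Open problems and future research directions}

Our proof needs a constant number of blocks, and hence exponentially large blocks. We expect this to be a limitation of the method.

\begin{conj}
For every $\ve>0$ there are systems with $m$ equations and $m^{O(1)}$ variables, for infinitely many $m$, whose AC-representations need size $2^{(1-\ve)m}$.
\end{conj}

For $k\ge2$ two questions remain. The construction of Section \ref{sec:upper} relies on the block structure, so other systems might need more than $2^{m/k}\cdot n^{O(1)}$ at relative hardness $k$. And for relative w-hardness $k$, which is implied by relative hardness $k$, we have only placed the exponent for our systems between $1/(2k)$ and $1/k$.

\end{document}
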